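# Sublinear Time Approximation of Arbitrary Tensors from Their Slice Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Woodruff and Zhang (NIPS 2016) decompose a nearly orthogonal tensor in sublinear time once the norms of its slices are known. We ask what slice norms are worth when nothing else is known about the tensor. For every fixed order $p\ge2$, we show that *any* tensor $\mathbf T\in\mathbb R^{n^p}$ whose slice norms are given in all modes can be approximated in spectral norm, with additive error $\epsilon\|\mathbf T\|_F$, from $\widetilde O(n/\epsilon^2+1/\epsilon^{2p})$ entries and in $\widetilde O(n/\epsilon^4+1/\epsilon^{2p})$ time. No assumption on rank, orthogonality, symmetry or incoherence is needed. For $n^{-1/2}\le\epsilon\le1/4$ the number of entries is optimal up to powers of $\log(1/\epsilon)$, and for smaller $\epsilon$ a constant fraction of the tensor must be read.

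More generally, suppose we know the norms of the subtensors obtained by fixing the modes in $S$, for each $S$ in a family $\mathcal H$ that covers all modes. In the same range of $\epsilon$ the query complexity is $\widetilde\Theta(n/\epsilon^2+1/\epsilon^{2\rho})$, where $\rho$ is the fractional edge cover number of $\mathcal H$. This general upper bound counts only the entries read; we do not give a polynomial time implementation.

## 1 Introduction

A tensor of order $p$ and dimension $n$ has $n^p$ entries, so reading it can cost more than anything one later does with it. Many algorithms use the tensor only through contractions $\mathbf T(x_1,\dots,x_p)$ with unit vectors. For these it is enough to have a compact approximation in spectral norm. Without side information, finding one requires reading a constant fraction of the input, because a single large entry can be anywhere.

Song, Woodruff and Zhang [14] identified a small piece of side information that helps: the Frobenius norms of the slices. There are only $pn$ of them. They are easy to maintain as entries are written, and [14] estimates them in sublinear time for several classes of symmetric tensors. Given these norms, [14] runs the tensor power method with sampled contractions. The analysis requires an orthogonal tensor plus noise, where arbitrary noise must have spectral norm $O(\lambda_{\min}/n)$. For $p=3$ it takes at least on the order of $n^2$ samples per iteration.

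This leaves open whether the speedup comes from orthogonality or from the norms. *Given only the slice norms of an arbitrary tensor, how many entries must be read to approximate it? How much would the norms of smaller subtensors help?*

### 1.1 Our Contributions

We answer both questions up to logarithmic factors, for fixed $p$ and additive error $\epsilon\|\mathbf T\|_F$ in spectral norm, with $n^{-1/2}\le\epsilon\le1/4$.

**Slice Norms:** Given the slice norms in every mode, the query complexity is
$$\widetilde\Theta\big(n\epsilon^{-2}+\epsilon^{-2p}\big)$$
(Theorems 8 and 11). The algorithm takes $\widetilde O(n\epsilon^{-4}+\epsilon^{-2p})$ time, which is $O(n)$ for constant $\epsilon$. It also works with upper bounds on the norms, at a cost depending on their sum. Adaptivity matters for $p\ge3$: a nonadaptive algorithm needs $\Omega(n\epsilon^{-2(p-1)})$ entries.

To see the idea, draw the $p$ indices of an entry independently, each according to the squared slice norms. This can miss almost all of the mass. For the diagonal tensor $n^{-1/2}\sum_ie_i^{\otimes p}$, it finds a nonzero entry with probability $n^{-(p-1)}$. But that tensor has spectral norm only $n^{-1/2}$. Lemma 1 shows that this tradeoff always holds: the entries undersampled by a factor above $\epsilon^{-2(p-1)}$ together have spectral norm at most $\epsilon\|\mathbf T\|_F$. We discard them and obtain $\ell_2$-samples of the rest by rejection.

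Each such sample is expensive, so we can afford only $\widetilde O(\epsilon^{-2})$ of them. The fibers through these samples give a good subspace in each mode. It remains to estimate the projection of $\mathbf T$ onto these subspaces. Matrix concentration would require bounds on fiber norms, which we do not have. A peeling argument (Lemma 6) splits the truncated tensor into $p$ parts, each with light fibers in one mode. The algorithm never needs to find this splitting.

**Other Subtensor Norms:** Let $\mathcal H$ be a family of subsets of $[p]$ whose union is $[p]$. Suppose that for each $S\in\mathcal H$ we know the norm of every subtensor obtained by fixing the indices in the modes $S$. Define
$$\rho=\rho(\mathcal H)=\min\Big\{\sum_{S\in\mathcal H}w_S\ :\ w\ge0,\ \sum_{S\ni j}w_S\ge1\text{ for all }j\in[p]\Big\}.$$
Then the query complexity is
$$\widetilde\Theta\big(n\epsilon^{-2}+\epsilon^{-2\rho}\big)$$
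(Theorems 9 and 11). Slices give $\rho=p$, and all sets of size $q$ give $\rho=p/q$. For $p=3$, adding one family of fiber norms to the slice norms removes the $\epsilon^{-6}$ term. For $p=5$, a five-cycle of pairs gives the term $\epsilon^{-5}$.

The upper bound rests on a fact of independent interest. Given $\|\mathbf T\|_F$, the fibers through $\widetilde O(\epsilon^{-2})$ $\ell_2$-sampled entries determine $\mathbf T$ up to spectral error $\epsilon\|\mathbf T\|_F$ (Theorem 5). No core subtensor is read. This reconstruction uses exhaustive search, so for general $\mathcal H$ we bound queries only.

**Orthogonal Tensors:** Let $p\ge3$, and let $\mathbf T$ be an orthogonal tensor of constant rank plus noise of spectral norm at most $\epsilon\|\mathbf T\|_F$, with $\epsilon$ constant. Given slice norms, we recover the components that stand above the noise in $O(n)$ time (Theorem 10). This improves both the time and the noise tolerance of [14] at constant accuracy. For $p=3$ and $\epsilon\ll n^{-1/3}$ the bound of [14], which exploits orthogonality, can be smaller than ours.

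Theorem 7 of [14] assumes that squared slice norms are at most $n^{-\beta}\|\mathbf T\|_F^2$, and decomposes a low rank orthogonal tensor in time $O(n^{3-\alpha})$ for some $\alpha>0$. Consider approximating an arbitrary third-order tensor under this assumption in every mode, with $\|\mathbf T\|_F$ known and $\epsilon$ constant. We show that the best exponent is $\alpha=\min\{3\beta,2\}$, up to logarithmic factors (Theorem 12).

**Previous Sampling Algorithms:** The closest guarantees for arbitrary tensors come from sparsification. For error $\epsilon\|\mathbf T\|_F$, Nguyen, Drineas and Tran [11] keep $\widetilde O(n^{p/2}\epsilon^{-2})$ entries, and Xia and Yuan [18] keep $\widetilde O(n\epsilon^{-2}+n^{p/2}\epsilon^{-1})$. Both use the magnitude of every entry. Our output has low rank instead of being sparse; it requires only the slice norms, and our bound has no $n^{p/2}$ term.

Drineas and Mahoney [7] project a tensor onto the spans of fibers sampled by squared length. Their method and the factorization algorithms of [5, 15] pass over the input. Adaptive completion [10] reads few entries, but assumes low rank and incoherence. The use of a few sampled fibers to describe a near-maximizer of $\mathbf T(x_1,\dots,x_p)$ goes back to [6].

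For matrices, length-squared sampling is due to [9], and [12] shows that $\widetilde O(\epsilon^{-2})$ sampled columns span a good subspace in spectral norm. Bhattacharjee et al. [4] estimate eigenvalues from row norms by zeroing out selected entries before sampling; see [16] for sharper bounds. Lemma 1 extends that idea to all orders and all $\mathcal H$. Lemmas 3 and 4 are versions of the classical perceptron and margin arguments [13]. Chaining with robust mean estimators appears in [3]. Our hard instance for $\rho$ lives in the box that Atserias, Grohe and Marx [1] use to bound join sizes from below.

**Notation** Constants may depend on $p$. Positions are written $\omega\in[n]^p$, and $e_\omega=e_{\omega_1}\otimes\cdots\otimes e_{\omega_p}$. The spectral norm $\|\mathbf T\|_2$ is the maximum of $\mathbf T(x_1,\dots,x_p)$ over unit vectors. For orthogonal projections $\Pi_j$, let $\mathbf T(\Pi)$ be the tensor $(x_1,\dots,x_p)\mapsto\mathbf T(\Pi_1x_1,\dots,\Pi_px_p)$.

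A mode-$j$ fiber $\mathbf A_c\in\mathbb R^n$ is indexed by $c\in[n]^{[p]\setminus\{j\}}$. Sums over $c$ omit zero fibers, and $\bar{\mathbf A}_c=\mathbf A_c/\|\mathbf A_c\|_2$. With $x_{-j}(c)=\prod_{l\ne j}x_l(c_l)$,
$$\mathbf A(x_1,\dots,x_p)=\sum_cx_{-j}(c)\langle\mathbf A_c,x_j\rangle,\qquad\sum_cx_{-j}(c)^2\le\prod_{l\ne j}\|x_l\|_2^2.\tag{1}$$

For $S\subseteq[p]$ and $a\in[n]^S$, let $P_S(a)=\sum_{\omega:\,\omega_S=a}\mathbf T_\omega^2$. *Norm bounds for $\mathcal H$ with total $\Phi$* consist of the number $\Phi>0$ and probability distributions $\mu_S$ on $[n]^S$ such that
$$P_S(a)\le\Phi^2\mu_S(a)\qquad\text{for all }S\in\mathcal H,\ a\in[n]^S.$$
Exact norms are the case $\Phi=\|\mathbf T\|_F$. The bounds are given for free, and a query reads one entry of $\mathbf T$. Time is measured on a real RAM. In our bounds for target error $\eta$, the notation $\widetilde O$ hides powers of $\log(\Phi/\eta)$.

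## 2 Main Results

We first turn norm bounds into $\ell_2$-samples. We then study the fibers through these samples and show that they determine the tensor. Next we give a fast replacement for the reconstruction step in the case of slices. The main theorems follow by combining these parts.

In the proofs we scale so that $\Phi=1$, and hence $\|\mathbf T\|_F\le1$. We take $0<\epsilon\le1/2$.

**Importance sampling from norm bounds.** Start from an optimal fractional cover of $\mathcal H$. If mode $j$ is covered with weight more than $1$, move the excess from sets $S\ni j$ to $S\setminus\{j\}$. This changes neither the total weight nor the coverage of other modes. If the total is below $2$, add weight to the empty set. We obtain weights with
$$\sum_{S\ni j}w_S=1\quad(j\in[p]),\qquad\sum_Sw_S=r:=\max\{\rho,2\}\le p.$$
Each new set $S$ lies in a member of $\mathcal H$, and taking a marginal gives a distribution $\mu_S\ge P_S$. Define
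$$Q(\omega)=\prod_{S:\,w_S>0}\mu_S(\omega_S)^{w_S},\qquad\tau=\epsilon^{-2(r-1)},\qquad\mathbf A_\omega=\mathbf T_\omega\cdot\mathbf 1\big[\mathbf T_\omega^2\le\tau Q(\omega)\big].\tag{2}$$
For slices, $r=p$ and $Q=\mu_1\otimes\cdots\otimes\mu_p$.

**Lemma 1** (Truncation). *$\|\mathbf T-\mathbf A\|_2\le\epsilon$.*

*Proof.* Write $P(\omega)=\mathbf T_\omega^2$ and $B=\{\omega:P(\omega)>\tau Q(\omega)\}$. On $B$ we have $P>0$, so every $\mu_S(\omega_S)$ is positive. Fix unit vectors $x_1,\dots,x_p$. Let $R(\omega)=\prod_jx_j(\omega_j)^2$, a product distribution with marginals $R_S$. Each mode has total weight one, so $R=\prod_SR_S^{w_S}$.

Put $g=R/P$ on $B$. Clearly $\sum_BPg\le1$. Also $g\le\tau^{-1}\prod_S(R_S/\mu_S)^{w_S}$ on $B$. The numbers $w_S/r$ sum to one, so Hölder's inequality gives
$$\sum_BPg^{1/r}\le\tau^{-1/r}\prod_S\Big(\sum_BP\,\frac{R_S}{\mu_S}\Big)^{w_S/r}\le\tau^{-1/r}.$$
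The last step groups positions by $\omega_S$ and uses $P_S\le\mu_S$ and $\sum_aR_S(a)=1$.

Let $\theta=r/(2(r-1))$. Then $\theta\in(0,1]$ and $\theta/r+(1-\theta)=1/2$. By Hölder's inequality again,
$$|(\mathbf T-\mathbf A)(x_1,\dots,x_p)|\le\sum_BPg^{1/2}\le\Big(\sum_BPg^{1/r}\Big)^\theta\Big(\sum_BPg\Big)^{1-\theta}\le\tau^{-\theta/r}=\epsilon.\qquad\blacksquare$$

For any tensor $\mathbf A$ with $\|\mathbf A\|_F\le1$ and any $\tau\ge1$, define a *$\tau$-trial* as the following experiment. With probability $\mathbf A_\omega^2/\tau$ it succeeds and returns $\omega$, together with the $p$ fibers of $\mathbf A$ through $\omega$. With the remaining probability it returns nothing. In mode $j$ it therefore returns fiber $c$ with probability $\|\mathbf A_c\|_2^2/\tau$.

**Lemma 2.** *For $\mathbf A$ and $\tau$ as in (2), a $\tau$-trial can be performed with at most one query, plus at most $pn$ queries if it succeeds.*

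*Proof.* Finner's inequality [8] states that $\sum_\omega\prod_Sh_S(\omega_S)^{w_S}\le\prod_S(\sum_ah_S(a))^{w_S}$ for nonnegative functions $h_S$, provided $\sum_{S\ni j}w_S=1$ for every $j$. Hence $\sum_\omega Q(\omega)\le1$.

Draw $\omega$ with probability $Q(\omega)$, and fail with the remaining probability. Read $\mathbf T_\omega$ and accept with probability $\mathbf A_\omega^2/(\tau Q(\omega))\le1$. On acceptance, read the fibers of $\mathbf T$ through $\omega$ and truncate them by (2). $\blacksquare$

**What the sampled fibers capture.** Until the end of Theorem 5, $\mathbf A$ is any tensor with $\|\mathbf A\|_F\le1$, and $1\le\tau\le\epsilon^{-2p}$. For a parameter $M\ge1$, set
$$N=\lceil\tau M\rceil,\qquad L=\log(8N),\qquad K=\lceil\log_2(1/\epsilon)\rceil,\qquad\gamma_\ell=2^{-\ell}.$$
A *batch* consists of $N$ independent $\tau$-trials. Its expected number of successes is at most $2M\|\mathbf A\|_F^2$. We always take $M\le\epsilon^{-O(1)}$, so $L=O(K)$.

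Let $f_t^{(j)}$ be the normalized mode-$j$ fiber returned by trial $t$, or $0$ if the trial fails. Define $|z|_j=\max_t|\langle f_t^{(j)},z\rangle|$.

**Lemma 3.** *Let $f_1,\dots,f_N$ have norm at most $1$, let $\|x\|_2\le b$, and let $\gamma>0$. There is a sum $y$ of at most $b^2/\gamma^2$ vectors of the form $\pm\gamma f_t$ such that $\|x-y\|_2\le b$ and $|\langle f_t,x-y\rangle|\le\gamma$ for all $t$. There are at most $(2N+1)^{b^2/\gamma^2}$ sums of this form.*

*Proof.* Start from $y=0$. While some $|\langle f_t,x-y\rangle|$ exceeds $\gamma$, add $\gamma f_t$ to $y$ with the sign of that inner product. Each step decreases $\|x-y\|_2^2$ by more than $\gamma^2$. $\blacksquare$

**Lemma 4.** *There is $\delta=O(\sqrt{KL/M})$ such that a batch has the following property with probability at least $0.99$. For every $j\in[p]$, every $\ell\in[K]$, and every $z$ with $\|z\|_2\le2$ and $|z|_j\le3\gamma_\ell$, the mode-$j$ fibers satisfy*
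$$\sum_c\langle\mathbf A_c,z\rangle^2\,\mathbf 1\big[|\langle\bar{\mathbf A}_c,z\rangle|>5\gamma_\ell\big]\le\delta^2.\tag{3}$$
*In particular, if $\|x_j\|_2\le2$ and $|x_j|_j\le3\gamma_K$, then for arbitrary vectors in the other modes,*
$$|\mathbf A(x_1,\dots,x_p)|\le(5\epsilon+\delta)\prod_{l\ne j}\|x_l\|_2.\tag{4}$$

*Proof.* Fix $j$ and $h\in[K]$, and drop the superscript $j$. Let $\pi_h=C_14^hL/N$ for a large constant $C_1$. Let $f$ be a fresh copy of $f_1$. Call the batch *bad* for $(j,h)$ if some $z$ with $\|z\|_2\le2$ and $|z|_j\le3\gamma_h$ has $\Pr_f[|\langle f,z\rangle|>5\gamma_h]>\pi_h$.

Suppose the batch is bad, fix such a $z$, and draw independent copies $f_1',\dots,f_N'$. Since $\pi_hN\ge8$, Chebyshev's inequality shows that with probability at least $1/2$, at least $\pi_hN/2$ of the copies satisfy $|\langle f_t',z\rangle|>5\gamma_h$. In that case apply Lemma 3 to $z$ and all $2N$ vectors, with $b=2$ and $\gamma=\gamma_h$. The resulting $y$ satisfies
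$$|\langle f_t,y\rangle|\le4\gamma_h\ \text{ for all }t,\qquad|\langle f_t',y\rangle|>4\gamma_h\ \text{ for at least }\pi_hN/2\text{ values of }t.\tag{5}$$

Condition on the unordered pairs $\{f_t,f_t'\}$. This fixes a set of at most $(4N+1)^{4^{h+1}}$ candidates for $y$, while the orders within the pairs remain independent and uniform. Each candidate satisfies (5) with probability at most $2^{-\pi_hN/2}$. The batch is therefore bad for $(j,h)$ with probability at most
$$2(4N+1)^{4^{h+1}}2^{-C_14^hL/2}\le2^{-h}/(100p).$$
So with probability at least $0.99$ it is bad for no pair $(j,h)$.

Now take $z$ and $\ell$ as in the statement. For each $h\le\ell$ we have $|z|_j\le3\gamma_h$. Hence the fibers with $|\langle\bar{\mathbf A}_c,z\rangle|>5\gamma_h$ have total squared norm at most $\tau\pi_h\le C_14^hL/M$. Those with $5\gamma_h<|\langle\bar{\mathbf A}_c,z\rangle|\le5\gamma_{h-1}$ contribute at most $100C_1L/M$ to (3). These ranges, for $h=1,\dots,\ell$, cover every term of (3), since $|\langle\bar{\mathbf A}_c,z\rangle|\le2$. This proves (3).

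For $\ell=K$, the remaining fibers contribute at most $25\gamma_K^2\le25\epsilon^2$ to $\sum_c\langle\mathbf A_c,z\rangle^2$. Then (4) follows from (1) and Cauchy–Schwarz. $\blacksquare$

**Reconstruction from fibers alone.** We must estimate all contractions at once from few samples. To do so we split each test vector into levels. A piece at level $\ell$ comes from a set of size $\exp(O(4^\ell L))$, and has correlation $O(2^{-\ell})$ with typical fibers of its mode. For a tuple of pieces, we use the fibers of the mode with the highest level. The variance then shrinks at exactly the rate that the union bound requires.

**Theorem 5.** *Let $M=CK^{2p+2}/\epsilon^2$ for a large constant $C$. From $\tau$ and two independent batches one can determine a tensor $\widehat{\mathbf A}$ such that $\|\widehat{\mathbf A}-\mathbf A\|_2=O(\epsilon)$ with probability at least $0.98$.*

*Proof.* Fix the first batch, and assume it has the property in Lemma 4.

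*Levels.* For a unit vector $x$ and $\ell\in[K]$, let $y_{j,\ell}(x)$ be given by Lemma 3 for the vectors $f_t^{(j)}$, with $b=1$ and $\gamma=\gamma_\ell$. Let $y_{j,0}(x)=0$, which satisfies the same conclusion with $\gamma_0=1$. The difference $z=z_{j,\ell}(x):=y_{j,\ell}(x)-y_{j,\ell-1}(x)$ obeys
$$\|z\|_2\le2,\qquad|z|_j\le\gamma_{\ell-1}+\gamma_\ell=3\gamma_\ell.$$
As $x$ varies, it ranges over a known set $\mathcal Z_{j,\ell}$ of size at most $\exp(2\cdot4^\ell L)$.

*One tuple.* Fix levels $\ell_1,\dots,\ell_p\in[K]$ and vectors $z_l\in\mathcal Z_{l,\ell_l}$. Let $j$ be a mode whose level $\ell=\ell_j$ is largest. To a trial of the second batch that returns the mode-$j$ fiber $c$, assign the value
$$Z=\frac{\tau\,z_{-j}(c)}{\|\mathbf A_c\|_2}\,\langle\bar{\mathbf A}_c,z_j\rangle\,\mathbf 1\big[|\langle\bar{\mathbf A}_c,z_j\rangle|\le5\gamma_\ell\big].$$
Assign $Z=0$ to a failed trial. By (1), (3) and Cauchy–Schwarz,
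$$|\mathbb E[Z]-\mathbf A(z_1,\dots,z_p)|\le2^{p-1}\delta,\qquad\mathbb E[Z^2]\le25\gamma_\ell^2\,\tau\sum_cz_{-j}(c)^2=O(\tau4^{-\ell}).$$

Form $G=\lceil C_24^\ell L\rceil$ groups of $\lfloor N/G\rfloor$ trials, where $C_2$ is a large constant. Taking $C$ large after $C_2$ ensures $G\le N$. By the Chebyshev and Hoeffding inequalities, the median of the group means is within
$$O\big(\sqrt{\tau4^{-\ell}G/N}\big)=O\big(\sqrt{L/M}\big)$$
of $\mathbb E[Z]$, except with probability $e^{-G/8}$.

*All tuples.* At most $\ell^p\exp(2p4^\ell L)$ choices of levels and vectors have largest level $\ell$. For large $C_2$, a union bound shows that with probability at least $0.99$ every median is within $O(K/\sqrt M)$ of its target $\mathbf A(z_1,\dots,z_p)$.

For unit vectors $x_1,\dots,x_p$, let $\psi(x_1,\dots,x_p)$ be the sum of the $K^p$ medians for the tuples $(z_{1,\ell_1}(x_1),\dots,z_{p,\ell_p}(x_p))$. Write $y_j=y_{j,K}(x_j)=\sum_\ell z_{j,\ell}(x_j)$. By multilinearity,
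$$|\psi(x_1,\dots,x_p)-\mathbf A(y_1,\dots,y_p)|=O(K^{p+1}/\sqrt M)=O(\epsilon).$$
We have $\|y_j\|_2\le2$, $\|x_j-y_j\|_2\le1$ and $|x_j-y_j|_j\le\gamma_K$. By (4), replacing the $y_j$ with the $x_j$ one at a time changes the contraction by $O(\epsilon)$.

Thus $|\psi-\mathbf A|\le C_3\epsilon$ on all tuples of unit vectors, for a constant $C_3$. The function $\psi$ is determined by the two batches. Output any tensor $\widehat{\mathbf A}$ with $|\psi-\widehat{\mathbf A}|\le C_3\epsilon$ on all such tuples. One exists, since $\mathbf A$ qualifies, and every such tensor is within $2C_3\epsilon$ of $\mathbf A$. $\blacksquare$

Taking $\tau=1$ and $\mathbf A=\mathbf T/\|\mathbf T\|_F$ gives the statement about $\ell_2$-sampled fibers in Section 1.1.

**Fast approximation of the core.** For slices we can replace the exhaustive search by an average. Let $D\ge2$, let $\nu_1,\dots,\nu_p$ be distributions on $[n]$, and let $\nu=\nu_1\otimes\cdots\otimes\nu_p$. Consider a tensor $\mathbf X$ satisfying
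$$\mathbf X_\omega^2\le D^{p-1}\nu(\omega)\ \text{ for all }\omega,\qquad\sum_{\omega:\,\omega_j=i}\mathbf X_\omega^2\le\nu_j(i)\ \text{ for all }i,j.\tag{6}$$

**Lemma 6** (Peeling). *Under (6), we can write $\mathbf X=\mathbf X^{(1)}+\dots+\mathbf X^{(p)}$ with disjoint supports, so that every mode-$j$ fiber of $\mathbf X^{(j)}$ satisfies $\|\mathbf X_c^{(j)}\|_2^2\le D^{p-2}\nu_{-j}(c)$.*

*Proof.* Identify a fiber with its set of positions. We claim that every nonempty subset $\Gamma$ of the support meets some fiber $c$, of some mode $j$, for which
$$\sum_{\omega\in c\cap\Gamma}\mathbf X_\omega^2\le D^{p-2}\nu_{-j}(c).$$
Given the claim, start with the whole support, assign $c\cap\Gamma$ to $\mathbf X^{(j)}$, remove it from $\Gamma$, and repeat. No fiber is chosen twice, so the lemma follows.

Suppose the claim fails for $\Gamma$. By the entry bound in (6), every mode-$j$ fiber $c$ that meets $\Gamma$ then satisfies
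$$\sum_{\omega\in c\cap\Gamma}\nu_j(\omega_j)>1/D.\tag{7}$$
For $\omega\in\Gamma$ and $1\le t\le p-1$, define
$$W_t(\omega)=\frac1{\prod_{l>t}\nu_l(\omega_l)}\sum_{\substack{\omega'\in\Gamma\\ \omega'_l=\omega_l\text{ for all }l>t}}\mathbf X_{\omega'}^2.$$
Failure of the claim in mode $1$ says that $W_1>D^{p-2}$ on $\Gamma$. For $t\ge2$, let $c$ be the mode-$t$ fiber through $\omega$. Grouping the sum by its $t$-th index gives
$$W_t(\omega)\ge\sum_{\omega'\in c\cap\Gamma}\nu_t(\omega'_t)\,W_{t-1}(\omega').$$
By (7) and induction, $W_t>D^{p-1-t}$ on $\Gamma$. Hence $W_{p-1}>1$, which contradicts the slice bound in (6) for mode $p$. $\blacksquare$

**Lemma 7.** *Assume (6), and let $\Pi_1,\dots,\Pi_p$ be nonzero orthogonal projections with $\|\Pi_je_i\|_2^2\le D\nu_j(i)$ for all $i,j$. Let $\mathbf Y$ be the average of $N'=\lceil D^p\log D\rceil$ independent copies of $\mathbf X_\omega e_\omega/\nu(\omega)$, where $\omega\sim\nu$. Then*
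$$\mathbb E\big[\|\mathbf Y(\Pi)-\mathbf X(\Pi)\|_2\big]=O(D^{-1/2}).$$

*Proof.* The estimator is linear in $\mathbf X$, so it suffices to treat each part $\mathbf X^{(j)}$ from Lemma 6. The spectral norm of a tensor is at most that of its mode-$j$ flattening. Write $\omega=(i,c)$ with $i=\omega_j$, and put $u_i=\Pi_je_i$ and $v_c=\bigotimes_{l\ne j}\Pi_le_{c_l}$. One projected sample flattens to
$$Z=\frac{\mathbf X_\omega^{(j)}}{\nu(\omega)}\,u_iv_c^\top.$$
We have $\|u_i\|_2^2\le D\nu_j(i)$ and $\|v_c\|_2^2\le D^{p-1}\nu_{-j}(c)$. With (6) this gives $\|Z\|_2\le D^{p-1/2}$. Moreover, $\sum_iu_iu_i^\top\preceq I$ and $\sum_cv_cv_c^\top\preceq I$. Summing over indices of positive probability,
$$\mathbb E[ZZ^\top]\preceq D^{p-1}\sum_i\frac{\sum_c(\mathbf X_{i,c}^{(j)})^2}{\nu_j(i)}\,u_iu_i^\top\preceq D^{p-1}I,$$
$$\mathbb E[Z^\top Z]\preceq D\sum_c\frac{\|\mathbf X_c^{(j)}\|_2^2}{\nu_{-j}(c)}\,v_cv_c^\top\preceq D^{p-1}I.$$
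The first line uses the slice bound in (6), and the second uses Lemma 6.

We apply the matrix Bernstein inequality in the form of [17, Corollary 6.2.1]. Let $Z$ be an $a\times b$ random matrix with $\|Z\|_2\le R$ and both second moment matrices at most $\sigma^2I$. Then the average of $N'$ independent copies has expected spectral distance from $\mathbb E[Z]$ at most
$$\sqrt{2\sigma^2\log(a+b)/N'}+2R\log(a+b)/(3N').$$
Each $\Pi_l$ has rank $\sum_i\|\Pi_le_i\|_2^2\le D$. In orthonormal bases of the ranges we may therefore take $a+b\le D+D^{p-1}\le D^p$. Both terms are $O(D^{-1/2})$. $\blacksquare$

---

**Algorithm 1** Approximation from slice norm bounds (scaled so that $\Phi=1$)

1. Define $\mathbf A$ and $\tau=\epsilon^{-2(p-1)}$ by (2). Run one batch of $\tau$-trials with $M=K^2/\epsilon^2$. If none succeeds, **return** $0$.
2. For each $j$, let $\Pi_j$ be the orthogonal projection onto the span of the returned mode-$j$ fibers, and let $d_j$ be its rank.
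3. Set $\nu_j(i)=\frac12\mu_j(i)+\frac1{2d_j}\|\Pi_je_i\|_2^2$ and $D=2\max\{d_1,\dots,d_p,\epsilon^{-2}\}$.
4. Draw $N'=\lceil D^p\log D\rceil$ independent positions $\omega$ from $\nu=\nu_1\otimes\cdots\otimes\nu_p$. Let $\mathbf Y$ be the average of the tensors $\mathbf 1[\mathbf T_\omega^2\le2D^{p-1}\nu(\omega)]\cdot\mathbf T_\omega e_\omega/\nu(\omega)$.
5. **Return** $\widehat{\mathbf T}=\mathbf Y(\Pi)$, stored as the sparse tensor $\mathbf Y$ and orthonormal bases for the ranges of the $\Pi_j$.

---

**Theorem 8** (Main). *Let $\mathbf T\in\mathbb R^{n^p}$ be arbitrary. Suppose we are given slice norm bounds in every mode with total $\Phi$, and let $0<\eta\le\Phi/2$. Run Algorithm 1 with $\epsilon$ a sufficiently small constant multiple of $\eta/\Phi$. With probability at least $9/10$, it returns $\widehat{\mathbf T}$ with $\|\widehat{\mathbf T}-\mathbf T\|_2\le\eta$, reads*
$$\widetilde O\big(n\|\mathbf T\|_F^2/\eta^2+(\Phi/\eta)^{2p}\big)$$
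*entries in three rounds, and takes $O(n)+\widetilde O(n\|\mathbf T\|_F^4/\eta^4+(\Phi/\eta)^{2p})$ time.*

*Proof.* Scale so that $\Phi=1$. It suffices to prove error $O(\epsilon)$. Assume the event of Lemma 4, where now $\delta=O(\epsilon)$. Every unit vector $x$ has $|(I-\Pi_j)x|_j=0$. Projecting one mode at a time and using (4) gives $\|\mathbf A-\mathbf A(\Pi)\|_2=O(\epsilon)$. By Lemma 1,
$$\|\mathbf T-\mathbf T(\Pi)\|_2=O(\epsilon).$$
With $\Pi_j=0$, this also covers the case in which no trial succeeds.

Otherwise, condition on the batch. The squared slice norms of $\mathbf T/\sqrt2$ are bounded by the distributions $\nu_j$. Apply Lemma 1 to this tensor and these bounds, with accuracy $D^{-1/2}\le\epsilon$. Its truncation $\mathbf X$ satisfies (6), and $\|\mathbf T-\sqrt2\,\mathbf X\|_2\le\sqrt2\,\epsilon$. Also $\|\Pi_je_i\|_2^2\le2d_j\nu_j(i)\le D\nu_j(i)$. Line 4 computes $\sqrt2$ times the estimator of Lemma 7 for $\mathbf X$. By Markov's inequality, $\|\widehat{\mathbf T}-\mathbf T(\Pi)\|_2=O(\epsilon)$ with probability at least $0.99$.

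By Markov's inequality again, with probability at least $0.99$ the number $d$ of successful trials is at most $200M\|\mathbf T\|_F^2$. Then $D=O(K^2/\epsilon^2)$. The algorithm reads at most $N+pnd+N'$ entries: first the trial entries, then the fibers, then the samples in line 4. Orthogonalization takes $O(nd^2)$ time. All positions come from product distributions, so alias tables give constant time per sample after $O(n)$ preprocessing. Substituting the parameters gives the stated bounds. $\blacksquare$

For other families of norms we combine Lemma 1 with Theorem 5.

**Theorem 9** (General norms). *Let $\mathcal H$ cover $[p]$. Suppose we are given norm bounds for $\mathcal H$ with total $\Phi$, and let $0<\eta\le\Phi/2$. There is a two-round query algorithm that, with probability at least $9/10$, reads*
$$\widetilde O\big(n\|\mathbf T\|_F^2/\eta^2+(\Phi/\eta)^{2\max\{\rho,2\}}\big)$$
*entries and returns $\widehat{\mathbf T}$ with $\|\widehat{\mathbf T}-\mathbf T\|_2\le\eta$. For exact norms and $\eta=\epsilon\|\mathbf T\|_F$ with $\epsilon\ge n^{-1/2}$, the number of entries is $\widetilde O(n\epsilon^{-2}+\epsilon^{-2\rho})$.*

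*Proof.* Scale so that $\Phi=1$, and take the accuracy to be a small constant multiple of $\eta$. Apply Theorem 5 to the tensor $\mathbf A$ of (2), running the trials by Lemma 2. Lemma 1 and the triangle inequality bound the error. The first round reads at most $2N=O(\tau M)$ entries. The second reads $pn$ entries per success, and with probability at least $0.99$ there are $O(M\|\mathbf T\|_F^2)$ successes. The last statement holds because $\epsilon^{-4}\le n\epsilon^{-2}$ in that range. $\blacksquare$

We now return to the decomposition problem of [14]. Call $\sum_{i=1}^k\lambda_iu_i^{(1)}\otimes\cdots\otimes u_i^{(p)}$ *orthogonal* if all $\lambda_i\ge0$ and the vectors in each mode are orthonormal.

**Theorem 10** (Orthogonal decomposition). *Let $p\ge3$ and $\mathbf T=\mathbf T^*+\mathbf E$, where $\mathbf T^*$ is orthogonal with $k$ terms and $\|\mathbf E\|_2\le\eta\le\Phi/2$. Suppose we are given $k$, $\eta$, and slice norm bounds for $\mathbf T$ in every mode with total $\Phi$. With probability at least $9/10$, the queries of Theorem 8 yield estimates which, after reordering, satisfy*
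$$|\widehat\lambda_i-\lambda_i|\le85\eta,\qquad\sin\angle\big(\widehat u_i^{(j)},u_i^{(j)}\big)\le85\eta/\lambda_i$$
*for every $j$ and every $i$ with $\lambda_i>85\eta$. If $k$ and $\Phi/\eta$ are constants, the running time is $O(n)$.*

*Proof.* Theorem 8 gives $\|\widehat{\mathbf T}-\mathbf T^*\|_2\le2\eta$. Find an orthogonal tensor with $k$ terms within $3\eta$ of $\widehat{\mathbf T}$. It is within $5\eta$ of $\mathbf T^*$.

Auddy and Yuan [2, Theorem 2.4] prove the following for two orthogonal tensors of order $p\ge3$ at spectral distance $\Delta$. After padding with zero terms, their terms can be matched so that weights differ by at most $17\Delta$, and the sines of the angles for term $i$ are at most $17\Delta/\lambda_i$. Taking $\Delta\le5\eta$ gives the bounds.

For the running time, note that $\widehat{\mathbf T}$ is unchanged by any orthogonal map in mode $j$ that fixes the range of $\Pi_j$ pointwise. Such a map can move all the $u_i^{(j)}$ into any fixed subspace of dimension $\min\{n,d_j+k\}$ containing that range. Also $\lambda_i\le\Phi+\eta$. The search can therefore be carried out over a finite net, in time that depends only on $k$ and $\Phi/\eta$. For constant parameters, changing bases takes $O(n)$ time. $\blacksquare$

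## 3 Lower Bounds

An algorithm *succeeds* if it outputs $\widehat{\mathbf T}$ with $\|\widehat{\mathbf T}-\mathbf T\|_2\le\epsilon\|\mathbf T\|_F$. We consider randomized algorithms that succeed with probability at least $2/3$ on every input, with no restriction on their time or on the form of their output. By averaging, it suffices to treat deterministic algorithms on a random input.

### 3.1 Exact Norms

**Theorem 11.** *Let $\mathcal H$ cover $[p]$, and let $n^{-1/2}\le\epsilon\le1/4$.*

1. *Given the exact norms for $\mathcal H$, every algorithm needs $\Omega(n\epsilon^{-2}+\epsilon^{-2\rho})$ queries.*
2. *Given the exact slice norms, every nonadaptive algorithm needs $\Omega(n\epsilon^{-2(p-1)})$ queries.*

*Proof.* Let $m=\lfloor1/(16\epsilon^2)\rfloor$. Then $1\le m\le n$ and $m=\Theta(\epsilon^{-2})$.

*The term $n\epsilon^{-2}$.* Put independent random signs at the $nm$ positions $(i,a,\dots,a)$ with $i\in[n]$ and $a\in[m]$, and zeros elsewhere. No subtensor norm depends on the signs. On success, each mode-$1$ fiber has squared error at most $\epsilon^2nm\le n/16$. So the signs of $\widehat{\mathbf T}$, with ties broken arbitrarily, are wrong in at most $nm/16$ of these positions.

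If at most $nm/2$ signs are queried, success requires guessing at least a $7/8$ fraction of the others. Given the answers, the other signs are uniform, so the expected fraction guessed correctly is $1/2$. By Markov's inequality the success probability is at most $4/7<2/3$.

*The term $\epsilon^{-2\rho}$.* This follows from the first term if $\rho\le2$ or $m$ is bounded. So assume $\rho>2$ and $m$ is large. By linear programming duality, there are $\xi_j\ge0$ with $\sum_j\xi_j=\rho$ and $\sum_{j\in S}\xi_j\le1$ for all $S\in\mathcal H$. Every mode is covered, so $\xi_j\le1$. The box with sides $\lfloor m^{\xi_j}\rfloor$ therefore fits in $[n]^p$. It has $V\ge2^{-p}m^\rho$ positions, while its projection onto each $S\in\mathcal H$ has at most $m$.

Let $\mathbf T$ be the indicator of a uniformly random set of $m$ positions in the box. On success, every entry has error at most $\epsilon\sqrt m\le1/4$, so the output identifies the set.

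Each table $P_S$ is a histogram of $m$ points in at most $m$ cells, and so has at most $4^m$ possible values. Fix all the tables. Suppose the algorithm makes at most $q$ distinct queries, and put $q'=\max\{q,m\}$. Its answers contain at most $m$ ones, so there are at most $\sum_{i\le m}\binom{q'}i\le(eq'/m)^m$ possible transcripts. Each leads to success on at most one set. Therefore
$$4^{m|\mathcal H|}\Big(\frac{eq'}m\Big)^m\ge\frac23\binom Vm\ge\frac23\Big(\frac Vm\Big)^m.$$
This gives $q'\ge V/(2e\cdot4^{|\mathcal H|})=\Omega(m^\rho)$. For large $m$ the bound exceeds $m$, so $q=q'$.

*Nonadaptive algorithms.* Put the random signs at $(i,a,a+t_3,\dots,a+t_p)$ instead, where the shifts $t_l$ are independent and uniform and addition is modulo $m$. The slice norms depend on neither the signs nor the shifts. A fixed position lies in the support with probability at most $m^{-(p-2)}$. With at most $nm^{p-1}/40$ queries, the probability of seeing more than $nm/2$ signs is at most $1/20$. By the first argument, the success probability is at most $1/20+4/7<2/3$. $\blacksquare$

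For slices and $n\ge16$, the choice $\epsilon=n^{-1/2}$ gives the lower bound $\Omega(n^p)$, which then holds for every smaller $\epsilon$ as well. Theorems 8 and 11 thus settle the slice norm problem at every accuracy $\epsilon\le1/4$, up to logarithmic factors.

### 3.2 Bounded Slice Norms

**Theorem 12.** *Fix constants $\beta\in(0,1]$ and $\epsilon\in(0,1/4]$. Suppose the algorithm is given only $\|\mathbf T\|_F$ and the promise that every slice, in every mode, has squared norm at most $n^{-\beta}\|\mathbf T\|_F^2$. Then $\widetilde O(n+n^{p(1-\beta)})$ time suffices, and $\Omega(n+n^{p(1-\beta)})$ queries are necessary.*

*Proof.* For the upper bound, apply Theorem 8 with uniform $\mu_j$, with $\Phi^2=n^{1-\beta}\|\mathbf T\|_F^2$, and with $\eta=\epsilon\|\mathbf T\|_F$.

For the lower bound $\Omega(n)$, take $\mathbf T=\sigma\otimes\mathbf 1\otimes\cdots\otimes\mathbf 1$ with $\sigma$ a random sign vector. Contracting a successful output with $\mathbf 1/n$ in modes $2,\dots,p$ gives a vector within $\epsilon\sqrt n$ of $\sigma$. This vector has at most $n/16$ wrong signs. Each query reveals one sign, so the first argument in Theorem 11 applies.

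For the other term, choose $\lfloor n/b\rfloor$ disjoint subsets of $[n]$ of size $b=\lceil n^\beta\rceil$. Their $p$-fold products form $\Omega(n^{p(1-\beta)})$ disjoint blocks. Let $\mathbf T$ be a random sign times the indicator of a random block. This tensor satisfies the promise, and $\|\mathbf T\|_2=\|\mathbf T\|_F$, so no output succeeds for both signs. If the number of queries is at most a quarter of the number of blocks, the algorithm finds the block with probability at most $1/4$. Its success probability is then at most $\frac14+\frac34\cdot\frac12<\frac23$. $\blacksquare$

## References

[1] A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. *SIAM Journal on Computing*, 2013.

[2] A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024.

[3] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv preprint, 2025.

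[4] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.

[5] S. Bhojanapalli and S. Sanghavi. A new sampling technique for tensors. arXiv:1502.05023.

[6] W. F. de la Vega, M. Karpinski, R. Kannan, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In *STOC*, 2005.

[7] P. Drineas and M. W. Mahoney. A randomized algorithm for a tensor-based generalization of the singular value decomposition. *Linear Algebra and its Applications*, 2007.

[8] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

[9] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 2004.

[10] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *NIPS*, 2013.

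[11] N. H. Nguyen, P. Drineas, and T. D. Tran. Tensor sparsification via a bound on the spectral norm of random tensors. arXiv:1005.4732.

[12] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 2007.

[13] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 1998.

[14] Z. Song, D. P. Woodruff, and H. Zhang. Sublinear time orthogonal tensor decomposition. In *NIPS*, 2016.

[15] Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. arXiv:1704.08246.

[16] W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. In *SODA*, 2025.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

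[18] D. Xia and M. Yuan. Effective tensor sketching via sparsification. arXiv:1710.11298.
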